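# The Cost of Measuring Exploitability under Randomized Action Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategies for games with continuous bet sizes are often computed in an abstraction with a few sizes, onto which the opponent's bets are then mapped. Brown and Sandholm [2015] showed that if a bet scales all later payoffs and the mapping is deterministic, one traversal of the abstraction yields a full-game best response. We study how far this extends to the randomized pseudo-harmonic mapping, in two-player zero-sum pot-limit games with public actions and no stacks.

Let the abstraction have $N$ nodes and let the opponent bet at most $d$ times. Suppose that $d$ and the height of the game are fixed, and that the available sizes do not depend on earlier sizes. We compute the best-response value, within $\epsilon$ times the largest stake, in $\tilde O(N\epsilon^{-(d-1)/2})$ operations. Under the Strong Exponential Time Hypothesis this is optimal up to subpolynomial factors for every $d\ge2$ and $\epsilon=N^{-\beta+o(1)}$ with $0<\beta\le2$, even if the abstraction has only two bet sizes. With two sizes and unbounded $d$, it is NP-hard to decide whether an exact equilibrium strategy of the abstraction is exploitable, and the function a traversal would have to return can have $2^{\Omega(\sqrt N)}$ local maxima. With arbitrary abstractions and bet ranges, even constant accuracy is NP-hard.

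## 1 Introduction

A strategy in a zero-sum game is judged by its *exploitability*, the amount a best-responding opponent wins beyond the value of the game. In a finite game with perfect recall, a best response takes one pass over the tree, and this has been carried out in limit Texas Hold'em [Johanson *et al.*, 2011]. Games with continuous bet sizes have no finite tree. An agent for such a game solves an abstraction with a few sizes and handles other bets by *action translation*. Deterministic translation can be very exploitable [Schnizlein *et al.*, 2009], so agents randomize, commonly with the pseudo-harmonic mapping [Ganzfried and Sandholm, 2013].

Brown and Sandholm [2015, Section 4] observed that a best response in the infinite game can sometimes be computed from the abstraction alone. If a bet multiplies all later payoffs, a traversal can return the value of the bet as a function of its size, and then maximize that function. They also propose this computation for evaluating actions that might be added to an abstraction. Their argument assumes that a whole range of sizes is sent to one abstract action, while their experiments use the randomized mapping. Under that mapping the opponent does not know where in the abstraction the agent is, so the abstract subtrees cannot be optimized separately.

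In practice, agents for such games are evaluated through lower bounds, obtained from local best responses [Lisý and Bowling, 2017] or learned ones [Kubíček *et al.*, 2026]. A guarantee can be had by putting every bet on a grid. A Lipschitz analysis in the style of Kroer and Sandholm [2015] then costs about $N\epsilon^{-d}$ for $d$ bets.

We know of no earlier hardness result for this problem. Best response is hard in compactly described partially observable models [Papadimitriou and Tsitsiklis, 1987] and under imperfect recall [Koller and Megiddo, 1992; Tewolde *et al.*, 2023]. Here the abstract tree is explicit and recall is perfect.

We prove the following for the pseudo-harmonic mapping, in the pot-limit games defined in Section 2.

- For uniform abstractions with fixed $d$ and height, $\tilde O(N\epsilon^{-(d-1)/2})$ operations suffice (Theorem 1).
- Exact evaluation is NP-hard for unbounded $d$, even in the abstraction with only the minimum and maximum bet. Under the Exponential Time Hypothesis (ETH) it needs time $N^{\Omega(2^d)}$. Unconditionally, the value of a bet as a function of its size can have $2^{\Omega(\sqrt N)}$ local maxima (Theorem 2).
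- Under the Strong ETH (SETH), the bound of Theorem 1 is optimal up to subpolynomial factors for every $d\ge2$, at all polynomial accuracies down to $N^{-2}$ (Theorem 3). In particular, two bets already rule out a near-linear-time traversal.
- For arbitrary abstractions and bet ranges, constant accuracy is NP-hard (Theorem 4).

Several tools are borrowed. Eliciting a number through the tangents of a convex function is the idea behind proper scoring rules [Brier, 1950; Savage, 1971]. Splitting a formula's variables into groups and listing their assignments follows Williams [2005]. Related hardness results are known for convex maximization in fixed dimension [Knauer *et al.*, 2015; Froese *et al.*, 2026] and for integer programs of small treedepth [Knop *et al.*, 2020]. Those problems allow the objective or the constraints to be designed freely. In a betting game the curvature is dictated by the mapping, and our main technical step, Lemma 2, cancels it with a tree of nearly linear size.

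## 2 Setting and Background

A *betting game* is a two-player zero-sum game between an *exploiter* and an *agent*. Chance deals private hands from a finite joint distribution. All later moves are public and follow a finite tree, the *skeleton*, of height $H$. The *stake*, which is half the pot, starts at 1.

The skeleton has chance nodes, ordinary decision nodes with finitely many actions, bet nodes, and leaves. At a bet node a player chooses a pot fraction $\theta$ from a given closed subinterval of $[0,1]$. If the other player folds, the bettor wins the stake. After a call, the stake is multiplied by $t=1+2\theta$ and play moves to the node's only child. At a leaf the exploiter receives the stake times a *result* in $[-1,1]$, which may depend on the hands.

A raise is a call followed by a bet, so this class includes Brown and Sandholm's continuous Leduc Hold'em. Every game in it has their scaling property. Let $\Delta$ be the largest possible stake, and let $d\ge1$ be the largest number of exploiter bets on a path.

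An *abstraction* unfolds the skeleton. Each copy of a bet node has a finite nonempty *menu* of sizes, and each size leads to its own copy of the subtree. Let $N$ be the number of nodes of the abstract game, counting all deals. The abstraction is *uniform* if all copies of a skeleton node have the same menu. Following Brown and Sandholm, it is *Branch-2* if every range is $[0.01,1]$ and every menu is $\{0.01,1\}$.

The agent follows a strategy $\sigma$ of the abstract game. When the exploiter bets $\theta$ between adjacent menu sizes $A<B$, the pseudo-harmonic mapping privately treats the bet as $A$ with probability

$$\frac{(B-\theta)(1+A)}{(B-A)(1+\theta)},$$

and otherwise as $B$, using a fresh coin. A bet outside the span of the menu goes to the nearest size. Put

$$u=\frac1{1+\theta}\in[\tfrac12,1],\qquad\text{so that}\qquad t=\frac2u-1 .$$

The probability above equals $(u-u_B)/(u_A-u_B)$. So the mapping is unbiased randomized rounding of $u$.

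Let $\mathrm{BR}(\sigma)$ be the exploiter's best expected payoff in the full game, and let $v^*$ be the game's value to the exploiter. The exploitability is $e(\sigma)=\mathrm{BR}(\sigma)-v^*$. Our algorithms compute $\mathrm{BR}$, since $v^*$ cancels when the two players' exploitabilities are added. In our lower bounds $v^*$ is known.

Algorithms are charged for arithmetic operations, comparisons and square roots. The notation $\tilde O$ hides polylogarithmic factors, and $|x|$ is the Euclidean norm.

ETH states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. By the sparsification lemma, $n$ may also count the clauses [Impagliazzo *et al.*, 2001]. SETH states that there is no $\delta>0$ such that $k$-SAT can be solved in time $O(2^{(1-\delta)n})$ for all $k$ [Impagliazzo and Paturi, 2001].

## 3 Computing a Best Response from the Abstraction

We first note that Brown and Sandholm's traversal still works if the coin is public.

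**Proposition 1.** *If the agent announces each translated size immediately, the best-response value can be computed in $O(N)$ operations. This value is an upper bound on $\mathrm{BR}(\sigma)$.*

*Proof.* Fix the exploiter's hand. By scaling, the optimal counterfactual value of a public abstract node, per unit of stake, does not depend on the real sizes of earlier bets. Compute these values bottom-up. At an exploiter's bet node we maximize

$$\sum_j w_j(u)\,\big(F_j+t(u)V_j\big),$$

where $w_j$ is the probability of translating to size $j$, and $F_j$ and $V_j$ are the values of the fold and call branches. Between adjacent menu sizes this has the form $c_0+c_1u+c_2/u$, which is maximized in closed form. The exploiter may ignore the announcements, which gives the upper bound. ∎

With a hidden coin we use a grid. A spacing of order $\sqrt\epsilon$ suffices, and the last bet needs no grid.

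**Theorem 1.** *Let $0<\epsilon\le1$. For a uniform abstraction, $\mathrm{BR}(\sigma)$ can be computed within $\epsilon\Delta$ in*

$$O\!\left(NH\log N\cdot(49d/\epsilon)^{(d-1)/2}\right)$$

*operations. For an arbitrary abstraction, $(N/\epsilon)^{O(d)}$ operations suffice.*

*Proof.* Condition on the exploiter's hand. Let $\mathcal T$ be the skeleton with the agent's bets unfolded by size. A pure strategy of the exploiter assigns an action or a size to each of its nodes in $\mathcal T$. At each exploiter bet node, the menus of all its abstract copies cut the range of $u$ into *cells*. Divide every cell into $m=\lceil\sqrt{3d/\epsilon}\,\rceil$ equal parts to obtain the grid.

*Error.* Fix a pure strategy and a bet node reached with probability $\pi$. Vary this one bet within a cell of width $h\le1/2$. The expected payoff is $F(u)+t(u)V(u)$, where the second term collects the plays in which this bet is called. Both $F$ and $V$ are affine on the cell, because the translation probabilities are. Also $|V|\le\pi\Delta$, and hence $|V'|\le2\pi\Delta/h$.

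Since $|t'|\le8$ and $|t''|\le32$, the second derivative of the payoff is at most $(32+32/h)\pi\Delta\le48\pi\Delta/h$ in absolute value. Moving to the better neighboring grid point therefore loses at most

$$\frac18\Big(\frac hm\Big)^2\,\frac{48\pi\Delta}{h}\le\frac{3\pi\Delta}{m^2}.$$

Round the first bets on all paths, then the second bets, and so on. Within each stage the probabilities $\pi$ sum to at most 1. The total loss is at most $3d\Delta/m^2\le\epsilon\Delta$. This remains true if some bets are left unrounded.

*Traversal.* For each terminal public abstract history, precompute its payoff per unit of stake, weighted by chance and $\sigma$ and summed over the agent's hands. Traverse $\mathcal T$, branching over the grid at exploiter bets. Carry the real stake and the list of possible abstract nodes with their translation probabilities. These determine the terminal values. Take sums at chance and agent nodes, and maxima at exploiter nodes. Each grid has $O(Nm)$ points, which proves the second claim.

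*Uniform abstractions.* Each menu size now receives positive probability from at most $2m+1\le7\sqrt{d/\epsilon}$ grid points. Use the grid only at bets that have another exploiter bet below them. Each abstract node then appears in $O((2m+1)^{d-1})$ lists.

At each remaining bet, treat the cells separately and keep $u$ as a variable. Each menu size serves at most two cells. The value after a call is $t(u)G(u)$, where $G$ is built from affine functions by sums and maxima. A sum or maximum of convex piecewise-linear functions has no more pieces than its arguments have together. So for a subtree with $n$ nodes, $G$ has $O(n)$ pieces and takes $O(n\log n)$ operations per level to compute. On each piece we maximize $c_0+c_1u+c_2/u$ in closed form. Summing over all lists and hands gives the bound. ∎

## 4 What Can Two Bet Sizes Express?

A Branch-2 agent learns one random bit about each bet. Even so, its *expected* behavior depends on the exact sizes, and the exploiter's later choices can be rewarded for describing them. This section makes that precise.

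We use the coordinate

$$x=\frac{3u-2}4=\frac{1-2\theta}{4(1+\theta)}\in X=\Big[-\frac18,\frac{49}{202}\Big].$$

A half-pot bet is $x=0$. Translation is unbiased rounding of $x$ to an endpoint of $X$. Moreover,

$$\frac2t=\frac{1+2x}{1-x}=1+3x+\frac{3x^2}{1-x}.$$

For a vector $x\in X^d$ of bets, define

$$\Psi(x)=\prod_{i=1}^d\frac{1+2x_i}{1-x_i},\qquad M(x)=\prod_{i=1}^d(1+3x_i),\qquad\kappa=2^{-d}.$$

The stake after these bets is $2^d/\Psi(x)$, and $2^{-d}\le\Psi\le2^d$. On $X$ we have $1+3x_i\ge1/2$ and $3x_i^2/(1-x_i)\ge x_i^2$. Expanding the product gives

$$\Psi(x)\ge M(x)+\kappa|x|^2. \tag{1}$$

The power series of $\Psi$ has nonnegative coefficients, its multilinear part is $M$, and $\Psi(\frac12,\dots,\frac12)=4^d$. Hence

$$\Psi(x)=M(x)+3|x|^2+\sum_{m\ge3}R_m(x), \tag{2}$$

where $R_m$ is homogeneous of degree $m$, with nonnegative coefficients summing to at most $4^d2^m$. In particular, on $X^d$ and for $k\ge2$,

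$$\sum_{m>k}|R_m(x)|\le2\cdot4^d\,(2|x|_\infty)^{k+1}. \tag{3}$$

A *scoring tree* consists of chance nodes and the exploiter's ordinary and bet nodes, with exactly $d$ bets on every path. Each leaf is labeled by a multilinear polynomial $P$ in the bets $x\in X^d$ on its path. The *score* of a pure strategy is the expectation, over chance, of $P(x)/\Psi(x)$.

**Lemma 1.** *Take a scoring tree with $s$ nodes and maximum score $S$, and let $W\ge2^d$ bound all labels in absolute value on $X^d$. There is a betting game with a Branch-2 abstraction of size $O(2^ds)$, and an abstract strategy $\sigma$, such that*

$$e(\sigma)=\frac{2^d}W\max\{0,S-1\}.$$

*If every strategy that bets only endpoints of $X$ scores at most 1, then $\sigma$ is an equilibrium strategy of the abstract game.*

*Proof.* There are no private hands. The exploiter either stops and receives $v=2^d/W$, or enters the tree. At each leaf of the tree the agent chooses the result $+1$ or $-1$. Both the full and the abstract game have value $v$, since the agent can always call and choose $-1$.

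The strategy $\sigma$ always calls. At a leaf labeled $P$, it chooses a result with mean $P(\hat x)/W$, where $\hat x$ is the vector of translated sizes. The exploiter learns nothing about the coins before its last move. Given the real sizes, the $\hat x_i$ are independent with means $x_i$, so $\mathbb E P(\hat x)=P(x)$ by multilinearity. Entering the tree therefore pays $v$ times the score. Both claims follow. ∎

### 4.1 Exact Exploitability

A strategy that sees a public coin after each of $d$ bets chooses $2^d-1$ sizes. We use these sizes to hold the partial sums of a Subset Sum solution.

**Theorem 2.** *The following hold for Branch-2 abstractions, even when $\sigma$ is an exact equilibrium strategy of the abstract game.*

*(a) When $d$ is unbounded, deciding whether $e(\sigma)>0$ is NP-hard.*

*(b) Under ETH there is $c>0$ such that, for every sufficiently large fixed $d$, this cannot be decided in time $O(N^{c2^d})$.*

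*(c) For every $d$ there is an instance with $N=O(4^d)$ in which the best-response value of the first bet, as a function of its size, has at least $2^{2^{d-1}}$ local maxima, separated by strictly lower values.*

*Proof.* Suppose each $z\in\{\pm1\}^d$ has a nonempty list $A_z\subseteq[-1,1]$ of at most $K$ integer multiples of $1/Q$. Put $\mu=1/(2^dQ)$. A small $\eta>0$ will be chosen below.

In round $i=1,\dots,d$ of the scoring tree, the exploiter bets $x_i$ and chance then reveals a fair sign $z_i$. Finally the exploiter picks $a\in A_z$. With $\ell=\sum_iz_ix_i$, the label is

$$P=M(x)+6\eta a\ell-3\eta^2a^2+\eta^2\mu^2 .$$

Lemma 1 gives a game with $N=O(4^dK)$.

Fix a pure strategy, so that $x$, $\ell$ and $a$ are functions of $z$. Since $x_i$ depends only on earlier signs,

$$\mathbb E\ell=0,\qquad\mathbb E\ell^2=\mathbb E|x|^2. \tag{4}$$

Conversely, every function $g(z)$ with mean zero and $|g|\le1/8$ equals $\ell$ for some legal bets. Take $x_i=\mathbb E[z_ig\mid z_1,\dots,z_{i-1}]$, which is the Haar expansion of $g$.

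Let $\xi$ be the largest $|x_i|$ used anywhere by the strategy, and put $\Lambda=7d\cdot16^d$. From (1), the bounds on $\Psi$, and $\mathbb E|x|^2\ge2^{-d}\xi^2$, we get

$$\text{score}-1\le-8^{-d}\xi^2+2^d(6d\eta\xi+\eta^2).$$

So the score is below 1 whenever $\xi>\Lambda\eta$.

Now suppose $\xi\le\Lambda\eta$. By (2) and (3),

$$P-\Psi=\eta^2\mu^2-3|x|^2+6\eta a\ell-3\eta^2a^2$$

up to an error of $2^{O(d)}\eta^3$. In particular $|P-\Psi|\le2^{O(d)}\eta^2$. Also $|1/\Psi-1|\le2^{O(d)}\eta$. Using (4), we obtain

$$\Big|\,\text{score}-1-\eta^2\mu^2+3\,\mathbb E(\ell-\eta a)^2\Big|\le C\eta^3 \tag{5}$$

for an integer $C=2^{O(d)}$, which we take to be at least $\Lambda$.

Set $\eta=\mu^2/(10C)$. The right side of (5) is then $\eta^2\mu^2/10$. Combining the two cases, every strategy satisfies

$$\ell=\eta a\ \Longrightarrow\ \text{score}>1,\qquad\quad \mathbb E(\ell-\eta a)^2\ge\eta^2\mu^2\ \Longrightarrow\ \text{score}<1. \tag{6}$$

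Since $\Lambda\eta<1/8$, strategies that bet endpoints score below 1. So $\sigma$ is an abstract equilibrium strategy.

If some choice from the lists has $\mathbb Ea=0$, the exploiter can arrange $\ell=\eta a$, and $e(\sigma)>0$. Otherwise every choice has $|\mathbb Ea|\ge\mu$. Then $\mathbb E(\ell-\eta a)^2\ge\eta^2\mu^2$ by (4), and $e(\sigma)=0$.

*(a) and (b).* Take a Subset Sum instance with $n$ positive integers, and let $Q$ be their total plus the target. Split the integers evenly into $2^d$ groups and list each group's subset sums. Subtract the target from the first list, and divide everything by $Q$. Then $K\le2^{\lceil n/2^d\rceil}$, and $e(\sigma)>0$ exactly when the instance is solvable. Taking $d=\lceil\log_2n\rceil$ proves (a).

The textbook reduction from 3-SAT produces linearly many integers of linear length. So ETH excludes time $O(2^{2cn})$ on such instances, for some $c>0$. For fixed $d$ with $2^d\ge1/c$, building the game and running an $O(N^{c2^d})$ algorithm would take time $2^{cn}\,\mathrm{poly}(n)$. This proves (b).

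*(c).* Number the values of $(z_2,\dots,z_d)$ by $j=0,\dots,2^{d-1}-1$. Take $Q=2^{2^{d-1}}$ and $A_z=\{0,z_12^j/Q\}$.

For $0\le k<Q$, choose $a$ according to the binary digits of $k$, for both values of $z_1$. Then $\mathbb Ea=0$, and the Haar expansion of $\eta a$ starts with $x_1=2k\eta\mu$. By (6), this first bet allows a score above 1.

For every strategy, $\mathbb E[\ell\mid z_1]=z_1x_1$, while $\mathbb E[\eta a\mid z_1]$ is an even multiple of $\eta\mu$. If $x_1$ is an odd multiple of $\eta\mu$, then $\mathbb E(\ell-\eta a)^2\ge\eta^2\mu^2$ and the score is below 1. The best score is continuous in $x_1$, so it has a local maximum above 1 between $(2k-1)\eta\mu$ and $(2k+1)\eta\mu$ for each $k$. ∎

Part (c) concerns the function that Brown and Sandholm's traversal returns. With a public coin, the same function would be $c_0+c_1u+c_2/u$ on the whole range.

## 5 Is the Grid Necessary?

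The exploitability in Theorem 2 can be exponentially small. We now turn to polynomial accuracy.

**Theorem 3.** *Fix $d\ge2$, a rational $\beta\in(0,2]$, and $\delta>0$. Under SETH, no algorithm distinguishes $e(\sigma)=0$ from $e(\sigma)\ge\epsilon\Delta$ in time*

$$O\Big(\big(N\epsilon^{-(d-1)/2}\big)^{1-\delta}\Big).$$

*This holds even for Branch-2 abstractions with $d$ bets and height $O(d)$, with $\sigma$ an exact abstract equilibrium strategy, and with $\epsilon=N^{-\beta+o(1)}$.*

Each bet will encode one of $K$ partial assignments of a formula. All $K^d$ combinations must be equally attractive, to within about $K^{-2}$, before the formula is checked. So the labels have to cancel $\Psi$ to that accuracy. Letting the exploiter announce all its bets would do this, but would take $K^d$ leaves. The next lemma does it with nearly linear size. Constants in this section may depend on $d$.

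**Lemma 2.** *There are rational constants $0<\eta<\rho\le1/16$, with $\eta^2<\kappa\rho^2$, such that the following holds. For each integer $J\ge8$, one can construct in time $\tilde O(J)$ a function $B$ that is a multilinear polynomial plus $\mathrm{polylog}(J)$ terms, each a maximum of $2J+1$ affine functions. The polynomial and the affine functions are $O(1)$ on $X^d$. With $\tau=(4^d+1)/J^2$, for $x\in X^d$:*

*(i) if $|x|_\infty\le\eta$, then $B(x)+|x|^2\ge\Psi(x)-\tau$;*

*(ii) if $|x|_\infty\le\rho$, then $B(x)+|x|^2\le\Psi(x)+\tau$;*

*(iii) if $|x|_\infty>\rho$, then $B(x)+2\eta|x|_1\le\Psi(x)-\kappa\rho^2/2$.*

*Proof.* We first write $\Psi-|x|^2$, up to a small error, as a multilinear polynomial plus convex functions of single linear forms.

Truncate (2) at degree $k=\lceil\log_2J\rceil$. By (3), the error is at most $4^d/J^2$ when $|x|_\infty\le1/16$. To each monomial of $R_3,\dots,R_k$, apply the polarization identity

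$$x_{i_1}\cdots x_{i_m}=\frac{m^m}{m!}\;\mathbb E_{s\in\{\pm1\}^m}\Big[s_1\cdots s_m\Big(\frac{s_1x_{i_1}+\dots+s_mx_{i_m}}m\Big)^m\Big].$$

Since $m^m/m!\le3^m$, this gives

$$R_m(x)=\sum_\ell a_{\ell,m}\,\ell(x)^m,\qquad\sum_\ell|a_{\ell,m}|\le4^d6^m .$$

At most $k(2k+1)^d$ linear forms $\ell$ occur, and each satisfies $|\ell(x)|\le|x|_\infty$. There are $\mathrm{polylog}(J)$ monomials, each with at most $2J$ sign patterns, so this step takes time $\tilde O(J)$.

Choose a rational $\rho\le1/16$ so small that $4^d\sum_{m\ge3}m^26^m\rho^{m-2}\le\kappa/4$. Put $\eta=\kappa\rho/(28d)$, and define

$$b_\ell=\sum_{m=3}^km^2|a_{\ell,m}|\rho^{m-2},\qquad g_\ell(y)=b_\ell y^2+\sum_{m=3}^ka_{\ell,m}y^m .$$

Then $\sum_\ell b_\ell\le\kappa/4$, and $0\le g_\ell''\le3b_\ell$ on $[-\rho,\rho]$. Separate the squares from the cross terms:

$$\sum_\ell b_\ell\,\ell(x)^2=\sum_ic_ix_i^2+M'(x).$$

Here $0\le c_i\le\kappa/4$ and $M'$ is multilinear. The left side is nonnegative, so $-M'(x)\le\kappa|x|^2/4$. Up to the truncation error,

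$$\Psi(x)-|x|^2=M(x)-M'(x)+\sum_i(2-c_i)x_i^2+\sum_\ell g_\ell(\ell(x)). \tag{7}$$

Each term of the last two sums is a function $g$ of one linear form. Each such $g$ is convex on $[-\rho,\rho]$ and has $g(0)=g'(0)=0$. Let $D_g$ be the maximum of $g''$ on that interval. Then $\sum_gD_g\le5d$.

Define $B$ as the right side of (7), with each $g$ replaced by the maximum $\hat g$ of its tangents at the points $\eta j/J$, $|j|\le J$.

On $[-\eta,\eta]$ we have $g-\hat g\le D_g\eta^2/(8J^2)$. These errors total at most $1/J^2$, which gives (i). On $[-\rho,\rho]$ we have $\hat g\le g$, which gives (ii).

Each tangent is nonpositive at 0 and has slope at most $D_g\eta$ in absolute value. So $\hat g(y)\le D_g\eta|y|$ for all real $y$. If $|x|_\infty>\rho$, then

$$B(x)+2\eta|x|_1\le M(x)+\frac\kappa4|x|^2+7d\eta|x|_\infty\le M(x)+\frac\kappa2|x|^2 .$$

Now (1) gives (iii). ∎

*Proof of Theorem 3.* Take a CNF formula of constant width, with $n$ variables and $L=\mathrm{poly}(n)$ clauses. Put $\alpha=2/\beta-1\ge0$. Form groups $1,\dots,d$ of $\lfloor n/(d+\alpha)\rfloor$ variables each, and let $K$ be the number of assignments of one group. The remaining variables form group 0, which has $K_0=2^n/K^d=\Theta(K^\alpha)$ assignments.

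Identify the assignments of each group $i\ge1$ with the points of $G=\{\eta j/K:1\le j\le K\}$. Let $S_{i,c}\subseteq G$ be those that satisfy clause $c$. For nonempty $S\subseteq G$, define

$$q_S(y)=\max_{r\in S}\,(2ry-r^2)=y^2-\mathrm{dist}(y,S)^2 .$$

Put $\lambda=\eta^2/(4K^2)$. For an assignment $a$ of group 0 and a clause $c$, let $V_{a,c}(x)$ be the maximum of these options:

- $\sum_jq_G(x_j)$, reduced by $\lambda$ if $a$ does not satisfy $c$;
- $q_{S_{i,c}}(x_i)+\sum_{j\ne i}q_G(x_j)$, for each $i$ with $S_{i,c}\ne\emptyset$.

We always have $V_{a,c}(x)\le|x|^2$ and $V_{a,c}(x)\le2\eta|x|_1$. If $x\in G^d$ and the assignment $(a,x)$ satisfies $c$, then $V_{a,c}(x)=|x|^2$.

For general $x$, round each coordinate to a nearest point of $G$. If the resulting assignment, together with $a$, violates $c$, then $\mathrm{dist}(x_i,S_{i,c})\ge\eta/(2K)$ for every $i$. In that case $V_{a,c}(x)\le|x|^2-\lambda$.

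Put $\gamma=\lambda/L$. Apply Lemma 2 with $J=O(K\sqrt L)$ large enough that $\tau\le\gamma/4$, and define

$$\Phi(x)=\frac\gamma2+B(x)+\max_a\frac1L\sum_cV_{a,c}(x).$$

The three parts of the lemma give the following.

1. If the formula is satisfiable, then $\Phi\ge\Psi+\gamma/4$ at some point of $G^d$, by (i).
2. If it is unsatisfiable, then $\Phi\le\Psi-\gamma/4$ wherever $|x|_\infty\le\rho$, by (ii).
3. In both cases $\Phi<\Psi$ wherever $|x|_\infty>\rho$, by (iii) and $\gamma<\kappa\rho^2$. This covers all endpoint bets.

Build a scoring tree in which the exploiter first makes $d$ bets, and the expression $\Phi$ is then played out. A maximum becomes an exploiter's decision, and an average becomes a uniform chance node. A sum of $p$ terms becomes a uniform chance node with all labels below it multiplied by $p$. The best score after bets $x$ is $\Phi(x)/\Psi(x)$. The height is $d+O(1)$, and the labels are bounded by some $W=\mathrm{poly}(n)$.

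By Lemma 1, $\sigma$ is an abstract equilibrium strategy. Its exploitability is 0 if the formula is unsatisfiable. Otherwise it is at least $\gamma/(4W)$, since $\Psi\le2^d$. Set $\epsilon=\gamma/(4W\Delta)$, where $\Delta=3^d$. Up to $\mathrm{poly}(n)$ factors,

$$N=K_0K,\qquad\epsilon=K^{-2},\qquad N\epsilon^{-(d-1)/2}=K_0K^d=2^n .$$

In particular $\epsilon=N^{-\beta+o(1)}$. The construction takes time $2^nK^{-(d-1)}\,\mathrm{poly}(n)$. An algorithm as in the statement would therefore decide satisfiability in time $O(2^{(1-\delta')n})$, with $\delta'>0$ independent of the clause width. This contradicts SETH. ∎

The numbers in these instances have a common denominator of $\mathrm{polylog}(N)$ bits. The operations counted in Theorem 1 thus take polylogarithmic time on them, with square roots computed to $O(\log N)$ digits, so the two bounds are comparable. Taking $d=\beta=2$ shows that, under SETH, exact evaluation with two bets needs time $N^{2-o(1)}$.

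## 6 Adding Actions at Selected Nodes

Brown and Sandholm's algorithm adds sizes at selected nodes, so its abstractions need not be uniform. One hidden coin can then leave the exploiter unsure which menus are in use. This makes even constant accuracy hard.

We use the PCP theorem in the following form [Dinur, 2007]. There is a constant $\lambda>0$ and a polynomial-time map from 3-CNF formulas of size $n_0$ to 3-CNF formulas of size $n_0\,\mathrm{polylog}(n_0)$. It preserves satisfiability, and if the input is unsatisfiable, every assignment violates at least a fraction $\lambda$ of the output clauses.

**Theorem 4.** *There is a constant $\epsilon_0>0$ with the following property. Consider distinguishing $e(\sigma)=0$ from $e(\sigma)\ge\epsilon_0$ in betting games with arbitrary bet ranges, $\Delta\le4$ and known value, where $\sigma$ is an exact abstract equilibrium strategy.*

*(a) For arbitrary abstractions, the problem is NP-hard.*

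*(b) If every menu has at least two sizes, it can be solved in $N^{O(\log N)}$ operations. Under ETH there is a constant $C$ such that it cannot be solved in time $N^{\log N/(\log\log N)^C}$, even if every menu contains both ends of its range.*

*Proof.* Take an output formula of the PCP theorem, of size $n$. By repeating clauses and halving $\lambda$, assume it has $2^r$ clauses and $\lambda\le1/2$. Split its variables into $p$ blocks of $b$ variables, padding the last block if necessary.

*The game.* The exploiter may stop and receive $v$. Otherwise it makes a first bet from $[0,1]$, then $r$ *index bets*, and then $p$ *block bets*. These later bets have range $[0,1/(100(r+p))]$. Together they multiply the stake by at most

$$s=\Big(1+\frac1{50(r+p)}\Big)^{r+p}<1.03 .$$

Thus $\Delta<4$. At the end the agent chooses the result $\pm1$. Set $v=\lambda s$. As in Lemma 1, both the full and the abstract game have value $v$.

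*The abstraction and the strategy.* Describe each later bet by a position $y\in[0,1]$ that is affine in $u$. The agent always calls. The first menu is $\{0,1\}$.

- If the first bet is translated to 0, every index menu has positions $\{0,\frac12,1\}$. The agent *accepts* if all index bets are translated to $\frac12$.
- If it is translated to 1, every index menu has positions $\{0,1\}$, and the translated bits name a clause. Each of the at most three blocks meeting that clause has a menu of $2^b$ equally spaced positions from 0 to 1, one per assignment. The agent accepts if the translated assignments satisfy the clause.

All other menus are *idle*: their outcomes are ignored. On acceptance the mean result is $\lambda$ in the first case and $\lambda/3$ in the second. On rejection the result is $-1$.

*The payoff.* Fix the exploiter's bets. Let $q$ be the probability that the first is translated to 0, so its multiplier is $t=(3-q)/(1+q)$. Let $f_0$ and $f_1$ be the rejection probabilities in the two cases. Since $t\ge1$,

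$$t\cdot\mathbb E[\text{result}]\le\lambda\Big(1+\frac{2q(1-q)}{3(1+q)}\Big)-\min\{q,1-q\}\,(f_0+f_1), \tag{8}$$

with equality if $f_0=f_1=0$. The payoff is the left side times a factor in $[1,s]$. For $q\in\{0,1\}$ it is at most $v$, so $\sigma$ is an abstract equilibrium strategy.

Suppose the formula is satisfiable. Take $q=1/2$, put every index bet at $\frac12$, and let the block bets encode a satisfying assignment. Then $f_0=f_1=0$, and the payoff is at least $10\lambda/9$. So $e(\sigma)\ge\epsilon_0$, where $\epsilon_0=0.08\lambda$.

Suppose it is unsatisfiable, and let the index bets be $y_1,\dots,y_r$. Then

$$1-f_0=\prod_k2\min\{y_k,1-y_k\}.$$

In the second case, each clause is named with probability at least $\prod_k\min\{y_k,1-y_k\}=2^{-r}(1-f_0)$. Imagine rounding every block bet to its $2^b$-point menu, whether or not it is read. This gives an assignment that is independent of the named clause and violates at least $\lambda2^r$ clauses. Hence $f_1\ge\lambda(1-f_0)$, and so $f_0+f_1\ge\lambda$. The right side of (8) is then at most $\lambda$, and $e(\sigma)=0$.

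*Size.* With $b=1$ and one size in each idle menu, $N=O(3^r(r+p))$ is polynomial. This proves (a).

With $b=\lceil\sqrt n\,\rceil$ and both ends of the range in each idle menu, $N=2^{O(\sqrt n)}$. Since $n=n_0\,\mathrm{polylog}(n_0)$, the time excluded in (b) is $2^{o(n_0)}$ for large enough $C$, which would contradict ETH. Finally, menus of at least two sizes force $d\le\log_2N$, so Theorem 1 gives the upper bound. ∎

## 7 Conclusions

In pot-limit games without stacks, the single traversal of Brown and Sandholm extends to pseudo-harmonic translation with a public coin. With a hidden coin, in uniform abstractions of fixed height, each bet after the first costs a factor of $\epsilon^{-1/2}$. Under SETH this is unavoidable at polynomial accuracies down to $N^{-2}$. Exact evaluation with unboundedly many bets is NP-hard even for two bet sizes. So solving an abstraction exactly does not make it easy to tell whether bets outside it can exploit the solution.

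These are worst-case results. The hard games are constructed for the purpose, and they do not bear on the values reported for continuous Leduc Hold'em. Nor do we claim that a particular refinement heuristic would produce the abstractions of Section 6. It remains open whether standard showdown rules make the problem easier, and what the exact exponent is when $\epsilon$ is below $N^{-2}$.

## References

[Brier, 1950] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1), 1950.

[Brown and Sandholm, 2015] N. Brown and T. Sandholm. Simultaneous abstraction and equilibrium finding in games. In *IJCAI*, 2015.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[Froese *et al.*, 2026] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. In *ICLR*, 2026. arXiv:2509.22849.

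[Ganzfried and Sandholm, 2013] S. Ganzfried and T. Sandholm. Action translation in extensive-form games with large action spaces: Axioms, paradoxes, and the pseudo-harmonic mapping. In *IJCAI*, 2013.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Johanson *et al.*, 2011] M. Johanson, K. Waugh, M. Bowling, and M. Zinkevich. Accelerating best response calculation in large extensive games. In *IJCAI*, 2011.

[Knauer *et al.*, 2015] C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53, 2015.

[Knop *et al.*, 2020] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory*, 12(3), 2020.

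[Koller and Megiddo, 1992] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 4(4), 1992.

[Kroer and Sandholm, 2015] C. Kroer and T. Sandholm. Discretization of continuous action spaces in extensive-form games. In *AAMAS*, 2015.

[Kubíček *et al.*, 2026] O. Kubíček, V. Lisý, and T. Sandholm. Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787, 2026.

[Lisý and Bowling, 2017] V. Lisý and M. Bowling. Equilibrium approximation quality of current no-limit poker bots. In *AAAI Workshop on Computer Poker and Imperfect Information Games*, 2017. arXiv:1612.07547.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Savage, 1971] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336), 1971.

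[Schnizlein *et al.*, 2009] D. Schnizlein, M. Bowling, and D. Szafron. Probabilistic state translation in extensive games with large action sets. In *IJCAI*, 2009.

[Tewolde *et al.*, 2023] E. Tewolde, C. Oesterheld, V. Conitzer, and P. W. Goldberg. The computational complexity of single-player imperfect-recall games. In *IJCAI*, 2023.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3), 2005.
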